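\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Asymptotically Optimal Budget Allocation at Every Horizon for Bayesian Tree Search with Normal Rewards and Known Random Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how reliably the best first action of an undiscounted Markov decision process with horizon $H$ can be selected from $N$ rollouts. The process is a tree with a bounded number of actions per state and known transition probabilities bounded away from 0 and 1. Rewards are normal, and their means have independent normal priors. All variances are known and bounded above and below, while the prior means are arbitrary. Let $L=\min\{H,\ln N\}$. Uniformly in $H$, we determine the smallest Bayesian probability of incorrect selection up to $o(\sqrt{L/N})$ and the smallest expected opportunity cost up to $o(L/N)$. One tree policy attains both. It divides the budget among the contending root actions in proportion to standard deviations, where the relevant variance is the reward noise collected by optimal play until the probability of the path falls below $1/N$. As a consequence, $O(\delta^{-2}\ln(1/\delta))$ rollouts give a Bayesian probability of correct selection of at least $1-\delta$ in this model, however long the horizon.
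\end{abstract}

\section{Introduction}

Consider an agent that must choose its first action in a Markov Decision Process (MDP) with horizon $H$. The mean rewards are unknown, and the agent may simulate $N$ rollouts before it decides. Monte Carlo Tree Search (MCTS) directs these rollouts by a tree policy. We ask which tree policy maximizes the Probability of Correct Selection (PCS) at the root, and how large the maximum is.

Early tree policies came from regret minimization \cite{chang,kocsis}. Li, Fu and Xu \cite{lfx} proposed PCS under a normal prior as the objective, and applied the Optimal Computing Budget Allocation (OCBA) rule \cite{ocba} at each node. Their optimality result concerns an approximation of PCS at a single node, and they left sample complexity open. Bayesian backups and other selection-oriented policies appear in \cite{tesauro,aoap}, and \cite{yue} studies how to estimate the variances used in OCBA tree search.

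Finite-sample guarantees for tree search are mostly frequentist. For MDPs they deteriorate exponentially with the horizon, or with the effective horizon of a discount factor, in the worst case \cite{kearns,brue,grill,gape}. This is unavoidable, because a large reward can be hidden at the end of one of exponentially many action sequences. For minimax trees, see \cite{kk} and, for a fixed budget at depth two, \cite{lnj}. In the Bayesian one-stage problem, Komiyama et al. \cite{komiyama} showed that the optimal opportunity cost has order $1/N$ and is governed by near ties. We know of no comparable result for trees that may be much larger than the budget, which is where MCTS is used. Averaging over a prior does not by itself make deep trees easy: with deterministic transitions and independent random rewards, several search problems have stretched-exponential cost \cite{pemantle,ho}.

We solve the problem to first order for trees with known random transitions, under the normal model of Section~\ref{sec:form}. Random transitions reduce the weight of each deep reward, but every stage still has total weight one. Thus deep stages cannot be ignored as they can under discounting. An optimal policy must learn the optimal continuation almost down to the states that it expects to visit only once, while losing a vanishing fraction of its budget on the way. The main difficulty in the analysis is that the states on the optimal path have been selected from exponentially many, so their subtrees do not follow the prior. We show that near ties and other rare events nevertheless stay rare along this path, with constants independent of depth.

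For this model, the paper makes the following contributions:
\begin{enumerate}
\item We give formulas for the smallest probability of incorrect selection and the smallest expected opportunity cost over all adaptive policies. With $L=\min\{H,\ln N\}$, the errors are $o(\sqrt{L/N})$ and $o(L/N)$, uniformly in the horizon and the prior means.
\item We construct a tree policy that attains both formulas. At the root it uses the OCBA rule for two alternatives, with a variance that depends on the budget.
\item We obtain a Bayesian sample complexity bound that does not depend on $H$.
\item When all actions share one noise variance and one vector of transition probabilities, with entropy $h$, we show that the effective horizon of optimal search is $\min\{H,(\ln N)/h\}$.
\end{enumerate}

\begin{remark}
Our guarantees are averages over the prior, and they count samples rather than arithmetic operations. They concern a new policy, not the algorithm of \cite{lfx}. Screening before selection is classical \cite{nelson} and is also used in \cite{komiyama}. Our estimate for near ties is related to the winner-gap bounds of smoothed analysis \cite{beier}.
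\end{remark}

Section~\ref{sec:form} defines the problem and Section~\ref{sec:alg} describes the policy. Section~\ref{sec:analysis} states the theorems, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:concl} concludes. The theorems are proved in the appendices.

\section{Problem formulation}\label{sec:form}

The MDP is a finite tree, so different histories lead to different states. The root $x_0$ is at stage 0, and the states at stage $H\ge1$ are terminal. A nonterminal state $x$ has a nonempty set $A(x)$ of state-action nodes, which we call actions. Taking action $e$ yields a random reward with mean $\mu_e$ and, independently, leads to a child state $y$ with probability $P(y|e)$. Fix $K\ge2$, $p_{\min}\in(0,1/2]$ and $M\ge1$, and put $\rho=1-p_{\min}$. We assume:
\begin{itemize}
\item[(A1)] Every state has at most $K$ actions, and the root has at least two.
\item[(A2)] The transition probabilities are known, and $p_{\min}\le P(y|e)\le\rho$ for every child $y$ of $e$.
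\item[(A3)] The $\mu_e$ are independent with known priors $\mathcal N(\theta_e,\tau_e^2)$. Given the means, observed rewards are independent with laws $\mathcal N(\mu_e,\sigma_e^2)$, where $\sigma_e$ is known. All $\tau_e$ and $\sigma_e$ lie in $[1/M,M]$.
\end{itemize}
There is no restriction on $H$ or on the $\theta_e$. Positive constants $c,C$ depend only on $(K,p_{\min},M)$ unless stated otherwise, and may change from line to line. Every $o(\cdot)$ refers to $N\to\infty$ and is \emph{uniform over all problems satisfying (A1)--(A3)}. In particular, $H$ may grow arbitrarily fast with $N$.

Set $V=0$ at terminal states, and define
\[
W(e)=\sum_yP(y|e)V(y),\qquad Q(e)=\mu_e+W(e),\qquad V(x)=\max_{e\in A(x)}Q(e).
\]
The letters $a,b$ denote root actions, and $a^*$ is the almost surely unique maximizer of $Q(a)$.

A rollout starts at the root, observes each reward and transition on its way, and may stop at any stage. A policy with budget $N$ performs at most $N$ rollouts and then selects a root action $\hat a$. Each of its choices may be randomized and may depend on all earlier observations. Its two risks are
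\[
R_1=1-\mathrm{PCS}=\Prob(\hat a\ne a^*),\qquad R_2=\E[Q(a^*)-Q(\hat a)].
\]
The second is the expected opportunity cost.

Let $p_x$ be the product of the transition probabilities on the path from the root to $x$, and put $p_e=p_x$ for $e\in A(x)$. A \emph{plan} from $e$ is a set of actions consisting of $e$ and, recursively, one action at each nonterminal child of an action in the set. Then
\begin{equation}\label{eq:plan}
Q(e)=\max_{\pi}\sum_{f\in\pi}\frac{p_f}{p_e}\,\mu_f ,
\end{equation}
where $\pi$ ranges over the plans from $e$. Let $\pi_a^*$ be the almost surely unique optimal plan from $a$. The variance that governs the allocation is
\begin{equation}\label{eq:S}
S_a^2=\sum_{e\in\pi_a^*:\ Np_e\ge1}p_e\sigma_e^2 .
\end{equation}
It depends on the budget and on the non-root means. At stage $j$, the weights $p_e$ of a plan from $a$ sum to one and lie in $[p_{\min}^j,\rho^j]$. Hence, for $N\ge3$,
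\begin{equation}\label{eq:Sorder}
cL\le S_a^2\le CL,\qquad L:=\min\{H,\ln N\}.
\end{equation}
The same bounds hold with any plan from $a$ in place of $\pi_a^*$.

Finally, let $\phi_a$ and $\Phi_a$ be the prior density and distribution function of $\mu_a$, and let $W=(W(a))_{a\in A(x_0)}$. For $a\ne b$ define
\[
k_{ab}(g,w)=\int\phi_a(q+g-w_a)\,\phi_b(q-w_b)\prod_{a'\ne a,b}\Phi_{a'}(q-w_{a'})\,dq .
\]
Given the non-root means and $g>0$, the probability that $a$ is best, $b$ is second best and $Q(a)-Q(b)\in dg$ is $k_{ab}(g,W)\,dg$. By (A3), $k_{ab}$ is bounded by $C$ and is $C$-Lipschitz in $(g,w)$. Also $k_{ab}(0,w)=k_{ba}(0,w)$. Summing over ordered pairs, put
\begin{equation}\label{eq:Gamma}
\Gamma_i=\sum_{a\ne b}\E\big[k_{ab}(0,W)\,(S_a+S_b)^i\big],\qquad i=1,2 .
\end{equation}

\section{Algorithm description}\label{sec:alg}

We call the policy Screened OCBA (S-OCBA). It spends the first visits to a state on removing clearly inferior actions, and shares later visits among the actions that remain.

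\subsection{Screening a state}

Put
\[
n_x=Np_x,\qquad m_x=\lceil\sqrt{n_x}\,\rceil,\qquad \beta=\frac{\ln(1/\rho)}{8\ln(K/p_{\min})} .
\]
A \emph{continuation} from $x$ takes uniformly random actions for $\lceil\ln N\rceil$ stages, or until the horizon. When $m_x$ continuations have been started at $x$, the state is \emph{screened}. For $e\in A(x)$, let $\hat Q(e)$ be the posterior mean of $Q(e)$ given these $m_x$ continuations alone. The retained actions are
\begin{equation}\label{eq:screen}
A'(x)=\Big\{e\in A(x):\ \hat Q(e)\ge\max_{f\in A(x)}\hat Q(f)-2m_x^{-\beta}\Big\}.
\end{equation}

\subsection{S-OCBA selection algorithm}

The root is screened first. Let $\hat S_a^2$ be the posterior mean of $S_a^2$ given the root's continuations. Each $a\in A'(x_0)$ then receives
\begin{equation}\label{eq:alloc}
N_a=\bigg\lfloor (N-m_{x_0})\,\frac{\hat S_a}{\sum_{b\in A'(x_0)}\hat S_b}\bigg\rfloor
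\end{equation}
rollouts, which form the \emph{main phase}. By \eqref{eq:Sorder}, $N_a\ge cN$ once $N\ge C$, which we assume. Algorithms~\ref{alg:main} and~\ref{alg:roll} give the details.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{budget $N$}
Run $m_{x_0}$ continuations from $x_0$, and compute $A'(x_0)$ and the $\hat S_a$\;
\For{$a\in A'(x_0)$}{
Call $rollout(a)$ $N_a$ times, and let $\bar\mu_a$ be the average first reward of these calls\;
}
return the $a\in A'(x_0)$ maximizing $\tilde Q(a)=\bar\mu_a+\E[W(a)\mid\text{all observations}]$\;
\caption{S-OCBA}\label{alg:main}
\end{algorithm}

\begin{algorithm}[h]
\DontPrintSemicolon
Take action $a$, and let $x$ be the next state\;
\While{$x$ has been screened}{
Take a uniformly random action in $A'(x)$, and let $x$ be the next state\;
}
\If{$x$ is nonterminal and $n_x\ge1$}{
Run one continuation from $x$ and store it at $x$\;
If $m_x$ continuations are now stored at $x$, screen $x$ by \eqref{eq:screen}\;
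}
\caption{$rollout(a)$}\label{alg:roll}
\end{algorithm}

Each rollout has $O(L)$ steps, because $n_x<1$ after $O(\ln N)$ stages.

Under any adaptive sampling rule, the posterior makes the $\mu_e$ independent and normal. If $e$ has been observed $T_e$ times, its posterior variance is
\begin{equation}\label{eq:post}
v_e=(\tau_e^{-2}+T_e\sigma_e^{-2})^{-1}\le\min\{M^2,\sigma_e^2/T_e\}.
\end{equation}
Posterior laws can therefore be backed up by multiplying distribution functions at states, as in \cite{tesauro}, and convolving at actions. An unvisited subtree enters through the prior law of its value. If the model parameters depend only on the stage, one backward pass over the $H$ stages gives these laws. For arbitrary priors they require no samples, but may be expensive to compute.

\section{Analysis of S-OCBA}\label{sec:analysis}

\subsection{Exploration-exploitation balance}

An informal calculation explains the design. Suppose that $N_a$ rollouts could follow $\pi_a^*$. An action $e\in\pi_a^*$ would be observed about $N_ap_e$ times. Its weight in $Q(a)$ is $p_e$, so it would add $p_e\sigma_e^2/N_a$ to the variance of the estimate. When $Np_e<1$, the prior is more informative than the data, and all such actions together add only $O(1/N)$. The variance is thus about $S_a^2/N_a$. Errors come mainly from a near tie between two root actions, and \eqref{eq:alloc} minimizes $S_a^2/N_a+S_b^2/N_b$.

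Exploration uses a fraction of order $n_x^{-1/2}$ of the visits to $x$. These fractions grow geometrically along a path, so they are appreciable only in its last few stages. The theorems below show that not knowing $\pi_a^*$ costs nothing to first order.

\subsection{Convergence analysis}

\begin{theorem}[Risk of S-OCBA]\label{thm:upper}
Under (A1)--(A3), uniformly in the horizon and the prior means, S-OCBA satisfies
\[
R_1\le\frac{\Gamma_1}{\sqrt{2\pi N}}+o\Big(\sqrt{L/N}\Big),\qquad
R_2\le\frac{\Gamma_2}{4N}+o(L/N).
\]
\end{theorem}

Since $\Gamma_i\le CL^{i/2}$ by \eqref{eq:Sorder}, and $L\le\ln N$, we obtain the following bound.

\begin{corollary}[Horizon-free sample complexity]\label{cor:free}
Assume (A1)--(A3), and let $\delta,\epsilon\in(0,1/2]$. For every $H$, S-OCBA has $\mathrm{PCS}\ge1-\delta$ when $N\ge C\delta^{-2}\ln(1/\delta)$. Its expected opportunity cost is at most $\epsilon$ when $N\ge C\epsilon^{-1}\ln(1/\epsilon)$.
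\end{corollary}

\subsection{Performance lower bound}

\begin{theorem}[Lower bound on the risk of any policy]\label{thm:lower}
Under (A1)--(A3), every policy with budget $N$ satisfies
\[
R_1\ge\frac{\Gamma_1}{\sqrt{2\pi N}}-o\Big(\sqrt{L/N}\Big),\qquad
R_2\ge\frac{\Gamma_2}{4N}-o(L/N),
\]
uniformly in the policy, the horizon and the prior means.
\end{theorem}

Let $R_i^*$ be the infimum of $R_i$ over all policies. The two theorems determine $R_i^*$ up to the stated additive errors. These errors are of lower order unless the prior already nearly decides the root.

\begin{corollary}[First-order optimality]\label{cor:opt}
Assume (A1)--(A3), and suppose that the two largest prior values $\E Q(a)$ differ by at most a fixed constant $d_0$. Then, uniformly in $H$,
\[
R_1^*\sim\frac{\Gamma_1}{\sqrt{2\pi N}}=\Theta\Big(\sqrt{L/N}\Big),\qquad
R_2^*\sim\frac{\Gamma_2}{4N}=\Theta(L/N),
\]
and S-OCBA has $R_i/R_i^*\to1$ for $i=1,2$. The implied constants may depend on $d_0$.
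\end{corollary}

In particular, the logarithms in Corollary~\ref{cor:free} cannot be removed.

\section{Examples}\label{sec:ex}

\subsection{A common transition law}

Suppose that $\sigma_e=\sigma$ for all $e$, and that all actions have the same vector of transition probabilities $(q_1,\dots,q_r)$. Let $h=-\sum_jq_j\ln q_j$. Under any plan, $-\ln p_x$ is a random walk with bounded positive steps of mean $h$. Let $\nu$ be the first time it exceeds $\ln N$. Then $S_a^2=\sigma^2\E\min\{H,\nu\}$. The ratio $\nu/\ln N$ lies in $[c,C]$ and tends to $1/h$ in probability, so
\[
S_a^2\sim\sigma^2H_N,\qquad H_N=\min\{H,(\ln N)/h\}.
\]
Let $\kappa=\sum_{a\ne b}\E k_{ab}(0,W)$ be the prior density at zero of the gap between the two best root actions. Under the condition of Corollary~\ref{cor:opt},
\[
R_1^*\sim\kappa\sigma\sqrt{\frac{2H_N}{\pi N}},\qquad R_2^*\sim\frac{\kappa\sigma^2H_N}{N}.
\]
Stages beyond $(\ln N)/h$ affect the leading terms only through $\kappa$.

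If the subtrees of $a$ and $b$ have their own parameters $(\sigma_a,h_a)$ and $(\sigma_b,h_b)$, and $H\ge C\ln N$, the same calculation gives $S_a/S_b\sim(\sigma_a/\sigma_b)\sqrt{h_b/h_a}$. At equal noise, the action with the more predictable future receives more rollouts.

\subsection{Deterministic transitions}

Some randomness in the transitions is needed. Take two root actions, each starting a deterministic chain of $H$ rewards, with $\theta_e=0$ and $\tau_e=\sigma_e=1$. Even after $N$ rollouts of each chain, the posterior standard deviation of $Q(a)-Q(b)$ is a positive multiple of $\sqrt H$, and so is the standard deviation of its posterior mean. Both multiples depend only on $N$. By scaling, $R_2^*\ge c_N\sqrt H$ for some $c_N>0$, so no bound on the opportunity cost is uniform in $H$.

\section{Conclusion and future research}\label{sec:concl}

For normal tree MDPs satisfying (A1)--(A3), we have found the leading terms of the optimal Bayesian error probability and opportunity cost, uniformly in the horizon, together with a tree policy that attains them. Allocation in proportion to standard deviations remains correct at the root when the variance is defined by \eqref{eq:S}.

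The proofs use known transitions and the independence of disjoint subtrees. Extending them to unknown transition probabilities, and to models in which different histories share a state, are natural next steps. Our remainders are not explicit, and the performance of S-OCBA at small budgets has not been tested.

\appendices

\section{Convergence analysis}

We use two standard facts about a $\Lambda$-Lipschitz function $Y$ of a standard normal vector \cite[Theorems 5.6 and 3.20]{blm}. Gaussian concentration gives $\Prob(|Y-\E Y|>t)\le2\exp(-t^2/(2\Lambda^2))$. The Poincar\'e inequality gives $\Var Y\le\E\|\nabla Y\|^2$.

Suppose that the means are independent normals with variances $v_f$. By \eqref{eq:plan}, $Q(e)$ is a Lipschitz function of the standardized means, with
\begin{equation}\label{eq:lip}
\Lambda^2\le\max_\pi\sum_{f\in\pi}\Big(\frac{p_f}{p_e}\Big)^2v_f
\le\sum_{j\ge0}\rho^j\max\{v_f:\ f\text{ is }j\text{ stages below }e\}.
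\end{equation}
The same argument applies to $W(e)$ and $V(x)$. In particular, under the prior,
\begin{equation}\label{eq:subg}
\Prob(|Y-\E Y|>t)\le2\exp(-ct^2)\quad\text{for }Y\in\{Q(e),W(e),V(x)\}.
\end{equation}

Call the screening of $x$ \emph{accurate} if $|\hat Q(e)-Q(e)|\le m_x^{-\beta}$ for all $e\in A(x)$. An accurate screening retains the optimal action, and every action it retains has $Q(e)\ge V(x)-4m_x^{-\beta}$. Let $\Delta(x)$ be the difference between the two largest $Q$-values at $x$, with $\Delta(x)=\infty$ if there is only one action.

\begin{lemma}\label{lem:screen}
(a) For a fixed state $x$ with $n_x\ge1$, a screening based on $m_x$ independent continuations is inaccurate with probability at most $C\exp(-cn_x^\beta)$.

(b) For every root action $a$, the expected posterior variance of $W(a)$ given the root's continuations is $o(1)$. Moreover, $\E(\hat S_a^2-S_a^2)^2=o(L^2)$.
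\end{lemma}

\begin{proof}
(a) Put $m=m_x$ and $d=\lfloor\ln m/(2\ln(K/p_{\min}))\rfloor$. A continuation takes each action in the first $d$ stages from $x$ with probability at least $(p_{\min}/K)^d\ge m^{-1/2}$. There are therefore at most $d\sqrt m$ such actions. By the Chernoff bound, all of them are observed at least $\sqrt m/2$ times, except with probability $d\sqrt m\exp(-\sqrt m/8)$. In that case \eqref{eq:post} and \eqref{eq:lip} give
\[
\Lambda^2\le C(m^{-1/2}+\rho^d)\le Cm^{-4\beta}
\]
under the posterior. Gaussian concentration bounds the conditional probability of inaccuracy by $2K\exp(-cm^{2\beta})$. This proves (a).

(b) Fix $j\ge1$. The same argument, with $\rho^{d-j}$ in place of $\rho^d$, shows that $Q(e)$ and $W(e)$ have expected posterior variance $o(1)$ for every $e$ at a stage less than $j$. This gives the first claim.

The number of states at these stages is bounded in terms of $j$. Each has $\Prob(\Delta(x)\le\eta)\le C\eta$, because the $\mu_e$ have bounded densities. So the plan $\hat\pi$ from $a$ that is greedy for the posterior means of $Q$ agrees with $\pi_a^*$ before stage $j$ with probability $1-o(1)$.

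On that event $S_a^2$ equals $Y=Y_0+\sum_xp_xY_x$. Here $Y_0$ is the contribution of $\hat\pi$ before stage $j$, the sum is over the stage-$j$ states reached by $\hat\pi$, and $p_xY_x$ is the contribution to \eqref{eq:S} of optimal play from $x$. Given the data, $Y_0$ is fixed and the $Y_x\in[0,CL]$ are independent. Hence the posterior variance of $Y$ is at most $CL^2\rho^j$. Since $\hat S_a^2$ minimizes the mean squared error and $Y,S_a^2\le CL$, we get
\[
\E(\hat S_a^2-S_a^2)^2\le CL^2(\rho^j+o(1)).
\]
As $j$ is arbitrary, (b) follows.
\end{proof}

Fix a root action $a$. The \emph{optimal trajectory} starts with $a$ and follows $\pi_a^*$, using transition randomness independent of everything else. Given the means, it visits a state $x$ with probability $p_xI_x$, where $I_x$ indicates that all actions leading to $x$ belong to $\pi_a^*$. Divide the nonterminal states below $a$ into the classes
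\[
\cX_k=\{x:\ \rho^{-k}\le n_x<\rho^{-k-1}\},\qquad k\in\mathbb Z .
\]
By (A2), the class index strictly decreases along any path. Let $X_k$ be the state of $\cX_k$ on the optimal trajectory, and let $e_k$ be the action taken there. If there is no such state, events about $X_k$ or $e_k$ are taken to be false, and numerical quantities attached to them are taken to be zero.

The next lemma is the reason that no constant depends on $H$.

\begin{lemma}\label{lem:path}
(a) For all $k$ and $\eta>0$, $\Prob(\Delta(X_k)\le\eta)\le C\eta$. If $\eta_k\ge0$ and $\sum_k\eta_k\le C_0$, then $D=\sum_k\one\{\Delta(X_k)\le\eta_k\}$ satisfies $\E K^{8D}\le C'$, where $C'$ may also depend on $C_0$.

(b) For each $x\in\cX_k$, let $B_x$ be an event determined by the means in the subtree of $x$ and by randomness independent of all means. If $\Prob(B_x)\le\alpha\le1$ for every $x$, then $\Prob(B_{X_k})\le C\alpha^c$.
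\end{lemma}

\begin{proof}
(a) We first bound a reverse hazard rate. Let $F$ be the prior distribution function of $Q(f)$ for an action $f$, and let $Z=(\mu_f-\theta_f)/\tau_f$. Conditioning on $W(f)$ gives $F'(q)=\tau_f^{-1}\E[-Z;\,Q(f)\le q]$. For any event $B$, Jensen's inequality applied to $\exp(-tZ)$ gives $\E[-Z\mid B]\le\sqrt{2\ln(1/\Prob(B))}$. Also, \eqref{eq:subg} gives $F(q)\ge\frac12\Phi((q-\E Q(f)-C)/\tau_f)$, where $\Phi$ is the standard normal distribution function. Together these yield
\begin{equation}\label{eq:hazard}
(\ln F)'(q)\le\tau_f^{-1}\sqrt{2\ln(1/F(q))}\le C\big(1+(\E Q(f)-q)_+\big).
\end{equation}

Next fix a path from $a$ to a terminal state. Call $f$ a side action if it is available, but not taken, at a non-root state of the path. Condition on all means except those of the side actions and their descendants. This determines, at each state $x$ of the path, the value $q_x$ of using the path's actions on the path and optimal actions off it. By backward induction, the path follows $\pi_a^*$ if and only if $Q(f)<q_x$ for every side action $f$, where $x$ is the state of $f$. In that case $V(x)=q_x$ along the path.

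Condition further on this path being the optimal trajectory. The values $Q(f)$ of the side actions are then independent, and each has its prior law conditioned to lie below the corresponding $V(x)$. So the events $\{\Delta(X_k)\le\eta_k\}$ are conditionally independent. Put $U(x)=(\E V(x)-V(x))_+$ for each fixed state $x$, and note that $\E Q(f)\le\E V(x)$ for $f\in A(x)$. Using $1-F(q-\eta)/F(q)\le\int_{q-\eta}^q(\ln F)'$ and \eqref{eq:hazard}, the conditional probability of $\{\Delta(X_k)\le\eta_k\}$ is at most
\begin{equation}\label{eq:tie}
C\eta_k\big(1+U(X_k)\big).
\end{equation}
For $\eta_k>1$ this bound is trivial.

It remains to control $U(X_k)$. The indicator $I_x$ depends on the subtree of $x$ only through $V(x)$, and is nondecreasing in $V(x)$. On the other hand, $U(x)$ is nonincreasing in $V(x)$. These monotonicities give a nonpositive covariance, so for $t\ge0$,
\[
\sum_{x\in\cX_k}p_x\E[I_x\exp(tU(x))]\le\sum_{x\in\cX_k}p_x\,\E I_x\;\E\exp(tU(x)).
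\]
Since $\sum_{x\in\cX_k}p_xI_x\le1$, \eqref{eq:subg} gives $\E\exp(tU(X_k))\le C\exp(Ct^2)$. Taking expectations in \eqref{eq:tie} proves the first claim. For the second, conditional independence gives
\[
\E K^{8D}\le\E\exp\Big(C\sum_k\eta_k(1+U(X_k))\Big).
\]
Jensen's inequality with weights proportional to $\eta_k$ bounds this by $\sup_k\E\exp(CC_0(1+U(X_k)))\le C'$.

(b) Fix an integer $j\ge0$. For $x\in\cX_k$ and $z\in\mathbb R$, replace $V(x)$ by $z$ in the Bellman recursion. Let $J_x(z)$ indicate that the path to $x$ then takes an optimal action at each non-root ancestor of class greater than $k+j$. This indicator is nondecreasing in $z$ and does not depend on the subtree of $x$.

Consider play that starts with $a$, is optimal in classes above $k+j$, and is uniformly random afterwards. It reaches $x$ with probability at least $K^{-j}p_xJ_x(V(x))$. Therefore $\sum_{x\in\cX_k}p_xJ_x(V(x))\le K^j$. Let $z_x$ be a median of $V(x)$. Monotonicity gives $\E J_x(z_x)\le2\E J_x(V(x))$. Since $J_x(z_x)$ is independent of $B_x$,
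\begin{equation}\label{eq:local}
\sum_{x\in\cX_k}p_x\E[J_x(z_x);B_x]\le2K^j\alpha .
\end{equation}

Now let $t\ge1$, and suppose that $X_k=x$, $J_x(z_x)=0$ and $V(x)\le z_x+t$. Lowering $V(x)$ by at most $t$ has changed the optimal action at some $X_l$ with $l>k+j$. Hence $\Delta(X_l)\le tp_x/p_{X_l}\le t\rho^{l-k-1}$. By (a), this has probability at most $Ct\rho^j$. Combine this with \eqref{eq:local} and take $j=\lfloor\ln(1/\alpha)/(2\ln K)\rfloor$ to get
\begin{equation}\label{eq:rare}
\Prob\big(B_{X_k},\ V(X_k)\le z_{X_k}+t\big)\le2K^j\alpha+Ct\rho^j\le Ct\alpha^c .
\end{equation}
Apply \eqref{eq:rare} with $t=1$. For $t=2,3,\dots$, apply it to the events $B_x\cap\{V(x)>z_x+t-1\}$, whose probabilities are at most $C\sqrt\alpha\exp(-ct^2)$ by \eqref{eq:subg} and the Cauchy--Schwarz inequality. Summing over $t$ proves (b).
\end{proof}

\section{Allocation strategy}

Fix a nonempty set $A$ of root actions. After the root's continuations, run the main phase with $A$ in place of $A'(x_0)$. Let $\cD$ be the record of both phases with the rewards of root actions omitted, and put $\varepsilon_a=\tilde Q(a)-Q(a)$ for $a\in A$. Since the posterior is a product, $\hat S_a$, $N_a$ and the posterior mean of $W(a)$ are functions of $\cD$. It follows that $\cD$, the non-root means and the $\varepsilon_a$ are jointly independent of the root means.

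\begin{lemma}\label{lem:error}
Fix $\delta\in(0,1)$. For $a\in A$ we can write $\varepsilon_a=G_a+r_a$, where $\E r_a^2=o(L/N)$. Given $\cD$, the $G_a$ are independent centered normal variables. Their variances $\omega_a$ satisfy $\omega_a\le CL/N$ and
\[
\E\big(N_a\omega_a-(1+\delta)S_a^2\big)_+=o(L).
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\delta$. Put $n_e=Np_e$, and let $v_e$ be the posterior variance given $\cD$. The states \emph{above} an action $e$ are the non-root states on its path, including the state at which $e$ is taken. Let $E_a$ be the set of non-root actions $e$ below $a$ such that:
\begin{itemize}
\item every state above $e$ has been screened and has retained only the action on the path to $e$;
\item $v_e\le(1+\delta)\sigma_e^2/(N_ap_e)$.
\end{itemize}
This set is determined by $\cD$, is contained in one plan, and has $n_e\ge1$ for all its members. We first show that for $k\ge0$,
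\begin{equation}\label{eq:two}
\Prob(e_k\notin E_a)\le C\rho^{ck},\qquad \E(n_{e_k}v_{e_k})^2\le C .
\end{equation}

\emph{Step 1: sample counts.} Generate in advance the $m_x$ continuations of every nonterminal state with $n_x\ge1$. This defines $A'(x)$ even if $x$ is never visited. Then generate $N_a$ independent virtual trajectories that start with $a$ and choose uniformly from $A'(x)$ at every such state. Each real rollout follows its virtual trajectory until it meets a state that has not yet been screened. There it is \emph{diverted} to the next continuation prepared for that state. This construction has the same law as the algorithm.

Condition on the means and on all continuations. Let $e$ have $n_e\ge1$, and suppose that its path is retained at every state above it. Let $b_e$ be the product of $|A'(x)|$ over those states. The number of virtual trajectories through $e$ is binomial with mean $N_ap_e/b_e\le n_e$. It falls short of its mean by $n_e^{2/3}/2$ with probability at most $\exp(-n_e^{1/3}/8)$.

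At most $m_x$ rollouts are diverted at a state $x$ above $e$. Given the past and such a diversion, the virtual trajectory goes on through $e$ with probability at most $p_e/p_x$. The sum of these conditional probabilities is at most
\[
\sum_{x\text{ above }e}m_x\frac{p_e}{p_x}\le2n_e\sum_{x\text{ above }e}n_x^{-1/2}\le C\sqrt{n_e}.
\]
By successive conditioning, the number $Y$ of diverted virtual trajectories through $e$ satisfies $\E\exp(Y)\le\exp(C\sqrt{n_e})$. Markov's inequality now shows that, except with probability $Cn_e^{-2}$,
\begin{equation}\label{eq:count}
\#\{\text{rollouts that take }e\text{ before any diversion}\}\ge N_ap_e/b_e-n_e^{2/3}.
\end{equation}

\emph{Step 2: proof of \eqref{eq:two}.} By Lemmas~\ref{lem:screen}(a) and~\ref{lem:path}(b), the probability that some $X_l$ with $l\ge k$ has an inaccurate screening is at most
\[
\sum_{l\ge k}C\exp(-c\rho^{-\beta l})\le C\rho^{2k}.
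\]
If all these screenings are accurate, the path to $e_k$ is retained, and
\[
b_{e_k}\le K^D,\qquad D=\sum_{l\ge k}\one\{\Delta(X_l)\le4\rho^{\beta l/2}\}.
\]
Lemma~\ref{lem:path}(a) gives $\Prob(D\ge1)\le C\rho^{\beta k/2}$ and $\E K^{8D}\le C$. Given the means and continuations, the optimal trajectory is independent of the virtual ones. Thus, outside an event of probability $C\rho^{2k}$, all these screenings are accurate and \eqref{eq:count} holds for $e=e_k$.

Work outside that event, and recall that $N_ap_e\ge cn_e$. We may assume that $k$ exceeds a large constant, since \eqref{eq:two} is otherwise trivial. If $D=0$, the count in \eqref{eq:count} is at least $N_ap_e/(1+\delta)$. All states above $e$ have then been screened, so $e\in E_a$. This proves the first bound in \eqref{eq:two}.

For the second, if $b_e\le n_e^{1/4}$, the count is at least $cn_e/b_e$, so $n_ev_e\le Cb_e$. If $b_e>n_e^{1/4}$, then $n_ev_e\le M^2b_e^4$. In both cases $(n_ev_e)^2\le CK^{8D}$. On the exceptional event we use $(n_ev_e)^2\le C\rho^{-2k}$. Taking expectations completes the proof of \eqref{eq:two}.

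\emph{Step 3: summing over classes.} Let $\chi=\sum_{k:\,\cX_k\ne\emptyset}\rho^{c|k|}$ for a sufficiently small $c>0$. If $H\ge\ln N/(2\ln(1/p_{\min}))$, then $\chi\le C$ and $L\ge c\ln N$. Otherwise every $n_x\ge\sqrt N$, and $\chi\le CN^{-c}$. In either case $\chi=o(L)$.

For $k<0$ we have $n_{e_k}v_{e_k}\le C\rho^{|k|}$. For $k\ge0$ we use \eqref{eq:two} and the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:miss}
\E\sum_{e\in\pi_a^*\setminus E_a,\ e\ne a}p_e^2v_e=\frac1N\sum_k\E[n_{e_k}v_{e_k};\,e_k\notin E_a]\le\frac{C\chi}{N}.
\end{equation}
The path to any $e\in E_a\setminus\pi_a^*$ first leaves $\pi_a^*$ at a state $x$ whose optimal action is not in $E_a$. If $x\in\cX_k$, the members of $E_a$ in the subtree of $x$ have total weight $\sum p_e\le(k+1)p_x$. Hence
\begin{equation}\label{eq:extra}
\E\sum_{e\in E_a\setminus\pi_a^*}p_e\le\sum_{k\ge0}(k+1)\Prob(e_k\notin E_a)\le C\chi .
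\end{equation}

\emph{Step 4: the decomposition.} Put
\[
G_a=(\bar\mu_a-\mu_a)+\sum_{e\in E_a}p_e\big(\E[\mu_e|\cD]-\mu_e\big).
\]
Given $\cD$, these variables are independent, centered and normal, with
\[
N_a\omega_a=\sigma_a^2+N_a\sum_{e\in E_a}p_e^2v_e\le(1+\delta)\Big(\sigma_a^2+\sum_{e\in E_a}p_e\sigma_e^2\Big).
\]
Both claims about $\omega_a$ follow from \eqref{eq:Sorder} and \eqref{eq:extra}.

The remainder is $r_a=\E[Y_a|\cD]-Y_a$, where $Y_a=W(a)-\sum_{e\in E_a}p_e\mu_e$. For a non-root action $e$, the derivative of $Y_a$ in $\mu_e$ is $p_e(\one\{e\in\pi_a^*\}-\one\{e\in E_a\})$ almost everywhere. The Poincar\'e inequality under the posterior gives
\[
\E r_a^2\le\E\sum_{e\in\pi_a^*\setminus E_a,\ e\ne a}p_e^2v_e+\E\sum_{e\in E_a\setminus\pi_a^*}p_e^2v_e .
\]
On $E_a$ we have $p_e^2v_e\le Cp_e/N$. So \eqref{eq:miss} and \eqref{eq:extra} yield $\E r_a^2\le C\chi/N=o(L/N)$.
\end{proof}

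From now on put $s=\sqrt{L/N}$. For $i=1,2$, the risk $R_i$ is the expectation of the loss
\[
\ell_i=(Q(a^*)-Q(\hat a))^{i-1}\one\{\hat a\ne a^*\}.
\]
For a standard normal $Z$, define
\[
\gamma_i=\frac{\E Z_+^i}{i}=\int_0^\infty g^{i-1}\Phi(-g)\,dg,\qquad\text{so that }\gamma_1=\frac1{\sqrt{2\pi}},\quad\gamma_2=\frac14 .
\]

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Construct the main phases for all sets $A$ on one probability space, and let S-OCBA use the one with $A=A'(x_0)$. Write $\varepsilon_a^A$ for their errors. By Lemma~\ref{lem:error}, $\E(\varepsilon_a^A)^2\le Cs^2$. Put $\eta=m_{x_0}^{-\beta}=o(1)$. We split the loss into three cases.

Case 1: the root's screening is inaccurate. Since $\hat a$ is retained,
\[
Q(a^*)-Q(\hat a)\le2\eta+2\max_a|\hat Q(a)-Q(a)|.
\]
The right side has second moment at most $C$ by \eqref{eq:subg}. Lemma~\ref{lem:screen}(a) and the Cauchy--Schwarz inequality show that this case contributes $o(s^i)$.

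In the remaining cases $a^*$ is retained. If $a^*=a$ and $\hat a=b\ne a$, then
\begin{equation}\label{eq:flip}
0<Q(a)-Q(b)\le\varepsilon_b^A-\varepsilon_a^A .
\end{equation}

Case 2: the screening is accurate, and a third action $a'$ has $|Q(a')-Q(a)|\le4\eta$. Condition on the non-root means, the errors and $\mu_a$. The variables $\mu_b$ and $\mu_{a'}$ remain independent with bounded densities. Summing over $A,a,b,a'$, this case contributes at most $C\eta\max_{A,a}\E|\varepsilon_a^A|^i=o(s^i)$.

Case 3: the screening is accurate, and there is no such third action. Then $A=\{a,b\}$ and $b$ is second best. Integrating \eqref{eq:flip} over the root means bounds the contribution by
\begin{equation}\label{eq:main}
\sum_{a\ne b}\E\int_0^{(\varepsilon_b-\varepsilon_a)_+}g^{i-1}k_{ab}(g,W)\,dg ,
\end{equation}
where each term uses the main phase for $A=\{a,b\}$.

Let $\hat W=\E[W|\cD]$. Lemma~\ref{lem:screen}(b) gives $\E\|\hat W-W\|^2=o(1)$. By Lemma~\ref{lem:error}, $\E r_a^2=o(s^2)$ and $\E G_a^4\le Cs^4$. Since $k_{ab}$ is bounded and Lipschitz, we may first replace $\varepsilon$ by $G$ in \eqref{eq:main}, and then $k_{ab}(g,W)$ by $k_{ab}(0,\hat W)$, at a cost of $o(s^i)$. Conditioning on $\cD$ turns the result into
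\[
\gamma_i\sum_{a\ne b}\E\big[k_{ab}(0,\hat W)(\omega_a+\omega_b)^{i/2}\big].
\]
By \eqref{eq:alloc}, $N/N_a=(1+o(1))(\hat S_a+\hat S_b)/\hat S_a$. Lemmas~\ref{lem:screen}(b) and~\ref{lem:error}, with \eqref{eq:Sorder}, therefore give
\[
\E\big(N(\omega_a+\omega_b)-(1+\delta)(S_a+S_b)^2\big)_+=o(L).
\]
Replacing $\hat W$ by $W$ again, we obtain $R_i\le(1+\delta)\gamma_i\Gamma_iN^{-i/2}+o(s^i)$. Since $\Gamma_iN^{-i/2}\le Cs^i$ and $\delta$ is arbitrary, the theorem follows.
\end{proof}

\section{Performance bound analysis}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We pair each configuration in which $a$ narrowly beats $b$ with one in which $b$ narrowly beats $a$. The perturbation should be spread over the two optimal plans, but these depend on the means. We therefore choose its direction from an auxiliary noisy copy of the means.

Fix a sufficiently small $\epsilon\in(0,1/2)$, a number $R\ge1$, and two root actions $a,b$. The constants $c,C$ below do not depend on $\epsilon$ or $R$, although the $o(\cdot)$ terms may.

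\emph{Step 1: the direction.} Call a state or action \emph{shallow} if its weight $p_x$ or $p_e$ is at least $N^{\epsilon-1}$. There are at most $N^C$ shallow actions, and they occupy at most $CL$ stages. Let $\cH$ consist of the means of all other actions, together with $\mu_e+N^{-\epsilon/4}Z_e$ for each shallow $e$. Here the $Z_e$ are new independent standard normal variables. Given $\cH$, the shallow means are independent normals with variances $\tilde v_e\in[cN^{-\epsilon/2},N^{-\epsilon/2}]$.

Let $\tilde\mu=\E[\mu|\cH]$, and let $\tilde\pi_a,\tilde\pi_b$ be the optimal plans for $\tilde\mu$. Let $\tilde S_a^2$ be the sum of $p_e\sigma_e^2$ over the shallow $e\in\tilde\pi_a$, and define $\tilde S_b^2$ likewise. As in \eqref{eq:Sorder}, both lie in $[cL,CL]$. With $\tilde S=\tilde S_a+\tilde S_b$, put
\[
u_e=\begin{cases}
\sigma_e^2/(\tilde S_a\tilde S),& e\in\tilde\pi_a\text{ shallow},\\
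-\sigma_e^2/(\tilde S_b\tilde S),& e\in\tilde\pi_b\text{ shallow},\\
0,&\text{otherwise}.
\end{cases}
\]
The vector $u$ is determined by $\cH$. By \eqref{eq:plan}, along any line in direction $u$, $Q(a)$ is nondecreasing, $Q(b)$ is nonincreasing, and $Q(a)-Q(b)$ has slope at most 1. The values of the other root actions do not change.

\emph{Step 2: a testing bound.} Fix $u$, and say that an observation of $e$ carries information $u_e^2/\sigma_e^2$. A rollout carries information at most $C/\tilde S^2$. Given the past and its first action, it takes any action $e$ in that subtree with probability at most $p_e$. Its conditional expected information is therefore at most $1/\tilde S^2$. By Azuma's inequality, the total information exceeds
\[
I=(1+\epsilon)N/\tilde S^2
\]
with probability $o(1)$, whatever the means and the policy.

Compare two fixed mean vectors $\mu$ and $\mu'=\mu-2tu$, with $t>0$. Halt the policy before any observation that would take its information above $I$. This changes all probabilities by $o(1)$. If it ends with information $I'$, give it one more unit-variance normal observation, whose means under $\mu$ and $\mu'$ differ by $2t\sqrt{I-I'}$.

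The log-likelihood ratio is now a sum of conditionally normal increments whose conditional variances add up to $4t^2I$. By the exponential martingale identity, it is normal with variance $4t^2I$ and mean $\pm2t^2I$ under the two hypotheses. The Neyman--Pearson lemma gives, for the original policy,
\begin{equation}\label{eq:test}
\Prob_\mu(\hat a\ne a)+\Prob_{\mu'}(\hat a\ne b)\ge2\Phi(-t\sqrt I)-o(1).
\end{equation}

\emph{Step 3: the conditional prior is almost flat.} A plan has at most $N^{1-\epsilon}$ shallow actions per stage, and $|u_e|\le C/L$. Hence
\[
J:=\sum_{e\text{ shallow}}u_e^2/\tilde v_e\le CN^{1-\epsilon/2}/L .
\]
Given $\cH$, the variable $\zeta=\sum_{e\text{ shallow}}u_e(\mu_e-\tilde\mu_e)/\tilde v_e$ has law $\mathcal N(0,J)$. The event
\[
\cG_1=\Big\{|\zeta|\le\sqrt J\ln N,\ \ \max_e|\mu_e-\tilde\mu_e|\le N^{-\epsilon/5}\Big\}
\]
has probability $1-o(N^{-2})$. Given $\cH$, the logarithm of the ratio of the densities at $\mu-2tu$ and $\mu$ is $2t\zeta-2t^2J$. On $\cG_1$ this is $o(1)$, uniformly for $0\le t\le2Rs$.

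\emph{Step 4: the slope is almost 1.} Call $e\in\pi_a^*$ \emph{stable} if it is shallow and $\Delta(x)>N^{-\epsilon/6}$ at every non-root state on its path, including its own. Changing each shallow mean by at most $N^{-\epsilon/5}$ changes every $Q$-value by at most $CLN^{-\epsilon/5}=o(N^{-\epsilon/6})$. So for large $N$, on $\cG_1$, stable actions belong to $\tilde\pi_a$. They also belong to the optimal plan from $a$ for $\mu-tu$ whenever $0\le t\le4Rs$. Let $\underline S_a^2$ be the sum of $p_e\sigma_e^2$ over the stable actions.

Let $\xi_a$ be the probability, given $\mu$, that the optimal trajectory from $a$ visits a shallow non-root state with $\Delta(x)\le N^{-\epsilon/6}$. Lemma~\ref{lem:path}(a) gives $\E\xi_a\le CN^{-\epsilon/6}\ln N$. Make the same definitions for $b$. The event $\cG_2=\{\xi_a,\xi_b\le\epsilon\}$ has probability $1-o(1)$ and depends only on the non-root means.

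On $\cG_1$, take a shallow action of $\pi_a^*$ or $\tilde\pi_a$ that is not stable. Its path follows $\pi_a^*$ up to a first non-root state with $\Delta(x)\le N^{-\epsilon/6}$. In either plan, such actions therefore have total weight at most $CL\xi_a$. The actions of $\pi_a^*$ with $1\le Np_e<N^\epsilon$ have total weight at most $1+C\epsilon\ln N$, and they exist only if $L\ge c\ln N$. Consequently, on $\cG_1\cap\cG_2$ and for large $N$, the numbers $S_a^2$, $\tilde S_a^2$ and $\underline S_a^2$ agree within factors $1\pm C\epsilon$. The same holds for $b$. As $t$ runs over $[0,4Rs]$, the difference $Q(a)-Q(b)$ at $\mu-tu$ thus decreases at rate at least
\begin{equation}\label{eq:slope}
\frac{\underline S_a^2}{\tilde S_a\tilde S}+\frac{\underline S_b^2}{\tilde S_b\tilde S}\ge1-C\epsilon\ge\frac12 .
\end{equation}

\emph{Step 5: reflection.} Let $\cG_3$ be the event that $g:=Q(a)-Q(b)\in(0,Rs]$ and every other root action has value less than $Q(b)-5Rs$. Put $\cG=\cG_1\cap\cG_2\cap\cG_3$. On $\cG$, by \eqref{eq:slope}, $Q(a)-Q(b)$ vanishes at a point $\mu-t^*u$ with $g\le t^*\le g/(1-C\epsilon)\le2Rs$. At $\mu'=\mu-2t^*u$, action $b$ is best, action $a$ is second best, and the gap is at least $(1-C\epsilon)g$.

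Condition on $\cH$. On any line in direction $u$ that meets $\cG$, the function $Q(a)-Q(b)$ is monotone, and is strictly monotone near the zero just found. That zero is therefore unique, and $\mu\mapsto\mu'$ is the reflection of the line about it. By Fubini's theorem, this injective map preserves Lebesgue measure on the shallow coordinates. By Step 3, it changes the conditional density by a factor $1+o(1)$. Its image is disjoint from $\cG$.

Let $\mathcal T_{ab}$ be the event that $a$ and $b$ are the two best root actions, in either order. Add the losses at $\mu$ and $\mu'$, apply \eqref{eq:test} with $t=t^*$, and average over $\cH$. This gives
\[
\E[\ell_i;\mathcal T_{ab}]\ge(1-C\epsilon)\,\E\bigg[g^{i-1}\bigg\{2\Phi\Big(-\frac{(1+C\epsilon)g\sqrt N}{S_a+S_b}\Big)-o(1)\bigg\};\ \cG\bigg].
\]

We now simplify the event. Removing $\cG_1$ costs $o(N^{-2})$. Given the non-root means, the values of the root actions are independent with bounded densities. So removing $\cG_2$ and the $o(1)$ term costs $o(s^i)$. Replacing the margin $5Rs$ by zero costs $O(R^{i+1}s^{i+1})=o(s^i)$. Integrating over the root means and using the Lipschitz property of $k_{ab}$, we obtain
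\[
\E[\ell_i;\mathcal T_{ab}]\ge2(1-C\epsilon)\,\E\bigg[k_{ab}(0,W)\int_0^{Rs}g^{i-1}\Phi\Big(-\frac{(1+C\epsilon)g\sqrt N}{S_a+S_b}\Big)dg\bigg]-o(s^i).
\]
By \eqref{eq:Sorder}, extending the integral to infinity changes it by at most $Cs^i\exp(-cR^2)$. The events $\mathcal T_{ab}$ are disjoint over unordered pairs, and $k_{ab}(0,W)=k_{ba}(0,W)$. Summing gives
\[
R_i\ge\gamma_i\Gamma_iN^{-i/2}-C\big(\epsilon+\exp(-cR^2)\big)s^i-o(s^i).
\]
Since $\epsilon$ can be arbitrarily small and $R$ arbitrarily large, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Let $a$ and $b$ have the largest and second largest prior values. By \eqref{eq:subg}, with probability at least $1/2$ all root actions $a'$ satisfy $|W(a')-\E W(a')|\le C$. On this event, the integrand defining $k_{ab}(0,W)$ is bounded below for $|q-\E Q(a)|\le1$ by a positive constant depending only on $(K,p_{\min},M,d_0)$. With \eqref{eq:Sorder}, this gives $\Gamma_i=\Theta(L^{i/2})$. The claims now follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}.
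\end{proof}

\end{document}
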